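# Complementary Control under Unstructured Model Uncertainty: An Exact Solution of Robust Tracking with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective complementary control assigns tracking and robustness to two independently designed controllers, but its tracking guarantee concerns the nominal model. When the guarantee must hold over a set of plants, the joint design becomes a $\mu$-synthesis problem, usually attacked by D–K iteration. This paper solves that problem exactly for multivariable linear time-invariant (LTI) plants with one full block of norm-bounded LTI uncertainty, for LTI controllers of unrestricted order and reference preview. A feedback controller can be completed to achieve a worst-case tracking gain below $\gamma$ if and only if it meets one weighted $\mathcal H_\infty$ bound. The scalar weight, generally irrational, is obtained from the plant and $\gamma$ by a generalized eigenvalue problem. With nominal specifications added, the joint design remains convex. A gap version of robust tracking, with polynomially bounded data, controller gains and inverse accuracy, is solvable in polynomial time with preview and is NP-hard without it.

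## I. Introduction

A tracking controller should be accurate on its design model and remain accurate when that model is wrong. Xu, Chen, Tan and Zhou [1], building on generalized internal model control [2], proposed multi-objective complementary control (MOCC) to avoid a compromise between performance and robustness. A residual-driven Youla operator joins a tracking controller, which may preview the reference, to a robust feedback controller. On the nominal plant, each governs its own closed-loop channel. Model error makes the disturbance depend on the reference, and [1] analyzes such dependence for given controllers. It leaves open how to design them, and whether the designs can remain separate.

This is the robust performance problem for two-degree-of-freedom (2DoF) controllers. The established joint designs use sufficient conditions with fixed or constant scalings [5], [6], or D–K iteration [7]. Recent feedback–feedforward co-design is also iterative [8]. For a fixed feedback controller, robust feedforward design is convex [9], and noncausal filters are studied in [10], [11]. Exact synthesis is known for special structures, including rank-one problems [12] and plants without uncertainty in the control channel [13]; see also [14]. These results do not cover joint design for a multivariable plant with uncertainty in the loop.

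This paper treats one full LTI uncertainty block, with LTI controllers whose order and preview are unrestricted. The contributions are as follows.

1. The feedforward filter and the frequency-dependent scaling are both eliminated. What remains is a single necessary and sufficient $\mathcal H_\infty$ condition on the feedback (Theorem 1).
2. Under a standard rank assumption, a modified MOCC structure achieves every feasible level with two separate designs that share only a scalar weight (Theorem 2).
3. Robust tracking, nominal tracking and convex feedback specifications form one convex problem, without conservatism (Theorem 3).
4. For a gap problem with polynomially bounded data, gains and inverse accuracy, preview makes the difference between polynomial time and NP-hardness (Theorem 4).

Several ingredients are classical. Exactness of the scaled test for two full blocks is standard [4]. Eliminating a prefilter frequency by frequency is an idea from quantitative feedback theory [15], and the matrix elimination used here is a form of Parrott's theorem [16]. Tracking by a quadratic game appears in [6]. The additional observation is that, with preview, the two Parrott conditions determine the best scaling before any controller is designed. The hardness result differs from [17] in using one uncertainty block, for which analysis is convex.

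Section II formulates the problem, and Section III introduces the controller structure. Section IV contains the main theorem. Section V treats multiple objectives and complexity. Examples and conclusions follow in Sections VI and VII.

*Notations:* Time is discrete and $\zeta$ is the unit delay. $\mathcal{RL}_\infty$ and $\mathcal{RH}_\infty$ consist of the real rational matrices without poles on $|\zeta|=1$ and in $|\zeta|\le1$, respectively. A *unit* is an invertible element of $\mathcal{RH}_\infty$. A filter $F\in\mathcal{RL}_\infty$ acts by two-sided convolution, and has *finite preview* if $\zeta^hF\in\mathcal{RH}_\infty$ for some $h$. A transfer matrix and its value at $\zeta=e^{j\omega}$ share a symbol. The Euclidean and spectral norms are written $\|\cdot\|$, the supremum over $\omega$ is $\|\cdot\|_\infty$, and $(a;b)$ denotes vertical stacking. Laurent polynomials have real coefficients.

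## II. Motivation

In MOCC, the performance output is $z=T_{zw}w+T_{zr}r$, and the two transfer matrices are assigned independently. In the power seminorm,

$$\|z\|_{\mathcal P}^2=\|T_{zw}w\|_{\mathcal P}^2+\|T_{zr}r\|_{\mathcal P}^2+2\langle T_{zw}w,T_{zr}r\rangle_{\mathcal P}.\tag{1}$$

The last term vanishes for orthogonal $w$ and $r$, but it matters when they are dependent. The additive bound stated after Theorem 2 of [1] omits it. For example, if $w=r$ is a sinusoid at a frequency where both transfer functions equal one, the cost is $4\|r\|_{\mathcal P}^2$ while that bound is $2\|r\|_{\mathcal P}^2$. Moreover, a dependence caused by model error changes with both controllers.

We therefore place the model error in the loop:

$$\begin{aligned}x^+&=Ax+B_1w+B_rr+B_2u,\\ (q;z)&=C_1x+D_{11}w+D_{1r}r+D_{12}u,\\ y&=C_2x+D_{21}w,\qquad w=\Delta q.\end{aligned}\tag{2}$$

Here $r$ is the known reference, $z$ is the weighted tracking output, and $\Delta\in\mathcal{RH}_\infty$ is any full matrix with $\|\Delta\|_\infty\le1$. This includes additive, multiplicative and coprime-factor uncertainty. The following assumption holds throughout.

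**Assumption 1.** $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.

Choose $F_0$ and $L$ so that $A+B_2F_0$ and $A+LC_2$ are stable, and set

$$\hat x^+=A\hat x+B_rr+B_2u+Lf,\qquad f=C_2\hat x-y,\qquad u=F_0\hat x+v.$$

The estimation error is driven by $w$ alone. Hence

$$(q;z)=Tw+Rr+Uv,\qquad f=Vw,\tag{3}$$

with $T,R,U,V\in\mathcal{RH}_\infty$. A *design* is a law

$$v=Qf+Fr,\qquad Q\in\mathcal{RH}_\infty,\quad F\in\mathcal{RL}_\infty.\tag{4}$$

With $F\in\mathcal{RH}_\infty$, this parameterizes all nominally stabilizing rational 2DoF controllers [3]. Allowing $F\in\mathcal{RL}_\infty$ admits preview, as does the anticausal tracking law in [1]. The closed-loop matrices are

$$M_w=(M_{qw};M_{zw})=T+UQV,\qquad M_r=(M_{qr};M_{zr})=R+UF.$$

By the small gain theorem, the loop is robustly stable exactly when $\|M_{qw}\|_\infty<1$. In that case define

$$\Gamma(Q,F)=\sup_\Delta\big\|M_{zr}+M_{zw}\Delta(I-M_{qw}\Delta)^{-1}M_{qr}\big\|_\infty ,\tag{5}$$

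and otherwise put $\Gamma=\infty$. Thus $\Gamma$ is the worst-case energy gain, and also power gain, from $r$ to $z$. The problem is to minimize it jointly over $Q$ and $F$.

## III. Two-Controller Structure

Fix $\gamma>0$. Write $E_\lambda=\operatorname{diag}(I,\lambda I)$ and $\eta=(\eta_q;\eta_z)$, partitioned like $(q;z)$. At each frequency, let $\mathcal I_\gamma(\omega)$ be the set of $\lambda>0$ such that

$$\|T^*\eta\|^2+\lambda\gamma^{-2}\|R^*\eta\|^2<\|\eta_q\|^2+\lambda\|\eta_z\|^2\quad\text{for all }0\ne\eta\in\ker U^*.\tag{6}$$

The inequality is affine in $\lambda$, so $\mathcal I_\gamma(\omega)$ is an interval. Its graph is open, because a limit of violating unit vectors $\eta$ is again violating. Define

$$\varphi_\gamma(\omega)=\inf\{\lambda^{-1/2}:\lambda\in\mathcal I_\gamma(\omega)\},\qquad\inf\emptyset=\infty.\tag{7}$$

When $0<\varphi_\gamma<\infty$, the number $\varphi_\gamma^{-2}$ is a generalized eigenvalue of the Hermitian pencil in (6).

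**Remark 1.** Condition (6) is unchanged when terms in the range of $U$ are added to $T$ or $R$. It therefore does not depend on $F_0$ or $L$. If $A$ has no eigenvalue on the unit circle, $T,R,U$ may be replaced by the open-loop maps from $w,r,u$ to $(q;z)$.

For $\lambda\in\mathcal I_\gamma(\omega)$, define $Y$, $F_c$ and $W$ by

$$(E_\lambda-TT^*)Y=R+UF_c,\qquad U^*Y=0,\qquad W=T^*Y.\tag{8}$$

These equations do not involve $Q$. The proposed structure is

$$v=F_cr+Q\,(f-VWr),\tag{9}$$

that is, $F=F_c-QVW$. In MOCC, $Q$ is silent on the nominal trajectory. In (9), it is silent on the trajectory with $w=Wr$. This shift removes the cross term from the relevant quadratic form.

**Proposition 1.** Fix $\omega$ and $\lambda\in\mathcal I_\gamma(\omega)$. Then (8) has a solution, which is unique if $U$ is injective, and $\Pi=\lambda R^*Y$ satisfies $0\le\Pi<\gamma^2I$. Under (9), for every $Q,w,r$, and with $\tilde w=w-Wr$,

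$$\|z\|^2+\lambda(\|q\|^2-\|w\|^2)=r^*\Pi r+\|M_{zw}\tilde w\|^2+\lambda(\|M_{qw}\tilde w\|^2-\|\tilde w\|^2).\tag{10}$$

*Proof.* Let the columns of $Z$ be a basis of $\ker U^*$. By (6), $Z^*(E_\lambda-TT^*)Z>0$. Equations (8) force

$$Y=Z[Z^*(E_\lambda-TT^*)Z]^{-1}Z^*R,$$

with $Y=0$ if the kernel is trivial. For this $Y$, the matrix $(E_\lambda-TT^*)Y-R$ is annihilated by $Z^*$. It therefore equals $UF_c$ for some $F_c$, unique if $U$ is injective.

Put $\eta=Yr$ and $s=\eta^*(E_\lambda-TT^*)\eta=\eta^*Rr\ge0$, so that $r^*\Pi r=\lambda s$. If $\eta\ne0$, then (6) gives

$$s^2\le\|R^*\eta\|^2\|r\|^2<\gamma^2\lambda^{-1}s\|r\|^2.$$

Hence $0\le\Pi<\gamma^2I$.

Under (9),

$$e:=(q;z)=M_w\tilde w+E_\lambda\eta,\qquad w=\tilde w+T^*\eta.$$

The left side of (10) is $\lambda(e^*E_\lambda^{-1}e-\|w\|^2)$. Its cross term is $2\lambda\operatorname{Re}\eta^*(M_w-T)\tilde w$, which vanishes because $\eta^*U=0$. The other terms give the right side. ∎

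## IV. Complementary Control under Model Uncertainty

### A. Performance analysis

The first lemma is the standard robust performance test, together with a form of it that is affine in suitable variables.

**Lemma 1.** $\Gamma(Q,F)<\gamma$ if and only if, at every $\omega$, some $\lambda>0$ satisfies

$$\|z\|^2+\lambda\|q\|^2<\gamma^2\|r\|^2+\lambda\|w\|^2\quad\text{for all }(w;r)\ne0,\tag{11}$$

where $(q;z)=M_ww+M_rr$. Inequality (11) is equivalent to

$$M_wM_w^*+\lambda\gamma^{-2}M_rM_r^*<E_\lambda,\tag{12}$$

and, with $H=\lambda F$, to

$$\begin{bmatrix}E_\lambda&T+UQV&\lambda R+UH\\ (T+UQV)^*&I&0\\ (\lambda R+UH)^*&0&\gamma^2\lambda I\end{bmatrix}>0.\tag{13}$$

*Proof.* Both (11) and (12) say that $E_\lambda^{-1/2}[\,M_w\ \ \sqrt\lambda M_r/\gamma\,]$ is a strict contraction. A Schur complement gives (13).

Taking $r=0$ in (11) shows that either side of the asserted equivalence implies $\|M_{qw}\|_\infty<1$. In that case,

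$$\Gamma=\max\{\|z\|:\ \omega\in[-\pi,\pi],\ \|r\|=1,\ \|w\|\le\|q\|\}.\tag{14}$$

Indeed, $\|w\|\le\|q\|$ means that $w=\Delta_0q$ for a complex contraction $\Delta_0$ of rank at most one. At $\omega\ne0,\pm\pi$, every such $\Delta_0$ is the value of an admissible $\Delta$, by the all-pass construction in the proof of the small gain theorem [4]. The remaining frequencies follow by continuity with $\Delta_0$ fixed. The maximum is attained by compactness.

Thus $\Gamma<\gamma$ exactly when, at every frequency, $\|z\|^2-\gamma^2\|r\|^2<0$ on all nonzero vectors with $\|q\|^2-\|w\|^2\ge0$. The strict S-lemma states that a Hermitian form $\sigma_0$ is negative on the nonzero vectors with $\sigma_1\ge0$ if and only if $\sigma_0+\lambda\sigma_1$ is negative definite for some $\lambda>0$. This gives (11). ∎

**Lemma 2.** For each $\omega$ on the circle, let $\mathcal S(\omega)$ be a nonempty convex set of real numbers, or of pairs consisting of a real number and a complex matrix. Suppose the graph of $\mathcal S$ is open and $\mathcal S(-\omega)$ is the complex conjugate of $\mathcal S(\omega)$. Then $\mathcal S$ has a Laurent polynomial selection.

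*Proof.* A point of $\mathcal S(\omega_0)$ lies in $\mathcal S(\omega)$ for all nearby $\omega$. A partition of unity therefore gives a continuous selection $s$. Replace it by $(s(\omega)+\overline{s(-\omega)})/2$. Its Fejér means have real coefficients and converge uniformly, so they eventually lie in the open graph. ∎

**Theorem 1.** For the plant (2), any $\gamma>0$ and any $Q\in\mathcal{RH}_\infty$, the following are equivalent.

(i) $\Gamma(Q,F)<\gamma$ for some $F\in\mathcal{RL}_\infty$.

(ii) $\Gamma(Q,F)<\gamma$ for some $F$ with finite impulse response and finite preview.

(iii) At every frequency, $\varphi_\gamma(\omega)<\infty$ and

$$\left\|\begin{bmatrix}M_{qw}\\ \varphi_\gamma M_{zw}\end{bmatrix}\right\|<1.\tag{15}$$

Consequently, the parameters $Q$ that can be completed to level $\gamma$ form a convex set. The global optimum $\gamma_*=\inf\Gamma$ is the infimum of those $\gamma$ for which (iii) has a solution $Q$.

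*Proof.* (i)⇒(iii). At each frequency, take $\lambda$ from Lemma 1. For $\eta\in\ker U^*$ we have $M_w^*\eta=T^*\eta$ and $M_r^*\eta=R^*\eta$. Hence (12) implies (6), and so $\varphi_\gamma\le\lambda^{-1/2}$. Setting $r=0$ in (11) gives

$$\|(M_{qw};\lambda^{-1/2}M_{zw})\|<1,\tag{16}$$

which implies (15).

(iii)⇒(i). At each frequency, choose $\lambda\in\mathcal I_\gamma(\omega)$ with $\lambda^{-1/2}$ close enough to $\varphi_\gamma(\omega)$ that (16) holds. By (10) and $\Pi<\gamma^2I$, the matrix $F=F_c-QVW$ satisfies (11) at that frequency.

The set of pairs $(\lambda,H)$ satisfying (13) is therefore nonempty at every frequency. It is convex and conjugate symmetric, and its graph is open. Lemma 2 gives Laurent polynomials $\lambda>0$ and $H$ that satisfy (13) everywhere. Then $F=H/\lambda\in\mathcal{RL}_\infty$, and $\Gamma(Q,F)<\gamma$ by Lemma 1.

(i)⇒(ii). For a robustly stabilizing $Q$, formula (5) is Lipschitz in $F$ in the norm $\|\cdot\|_\infty$. Truncate the uniformly convergent Laurent series of $F$. The implication (ii)⇒(i) is immediate. ∎

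By (ii), the optimal value with $h$ steps of preview decreases to $\gamma_*$ as $h\to\infty$.

**Remark 2.** Finiteness of $\varphi_\gamma(\omega)$ is what would be needed if the plant were known. To see this, suppose some $Q$ is robustly stabilizing, and absorb it into $T=(T_q;T_z)$. For a complex contraction $\Delta$,

$$z=L_\Delta(Rr+Uv),\qquad L_\Delta=[\,T_z\Delta(I-T_q\Delta)^{-1}\ \ I\,].$$

By orthogonal projection, a feedforward matrix depending on $\Delta$ can achieve gain below $\gamma$ exactly when $\|R^*\eta\|<\gamma\|\eta_z\|$ for all nonzero $\eta\in\ker U^*\cap\operatorname{range}L_\Delta^*$. This range is described by $\eta_q=\Delta^*T^*\eta$, and its union over $\Delta$ is the cone $\|\eta_q\|\le\|T^*\eta\|$. By the S-lemma, the condition holds for every $\Delta$ exactly when $\mathcal I_\gamma(\omega)\ne\emptyset$. Thus (15) is precisely what the feedback must supply because $\Delta$ is unknown.

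### B. A specific design: game tracking + $\mathcal H_\infty$

This subsection uses the usual regularity condition on the control channel.

**Assumption 2.** $U$ has full column rank on the unit circle.

Call a Laurent polynomial $\lambda$ *admissible* if $\lambda(\omega)\in\mathcal I_\gamma(\omega)$ for all $\omega$. By spectral factorization, $\lambda=|d|^2$ on the circle for a scalar unit $d$.

*Step 1: Tracking design.* Solve the linear equations (8) for $F_c$ and $W$.

*Step 2: Feedback design.* Set $r=0$ and solve the standard $\mathcal H_\infty$ problem

$$\|(M_{qw};d^{-1}M_{zw})\|_\infty<1.\tag{17}$$

*Step 3: Assembly.* Combine the two designs by (9).

Neither of the first two steps uses the outcome of the other.

**Theorem 2.** Let Assumption 2 hold, and let $\varphi_\gamma$ be finite at every frequency.

(a) For each admissible $\lambda$, Step 1 gives $F_c,W\in\mathcal{RL}_\infty$. The controller (9) achieves $\Gamma<\gamma$ for every $Q$ satisfying (17).

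(b) There are admissible $\lambda_1,\lambda_2,\dots$, depending only on the plant and $\gamma$, with the following property. Every $Q$ that achieves $\Gamma<\gamma$ with some $F$ satisfies (17) with $\lambda=\lambda_n$ for all large $n$.

*Proof.* (a) The first two equations in (8) form a square linear system with coefficients in $\mathcal{RL}_\infty$. By Proposition 1 it is nonsingular on the circle, so its solution lies in $\mathcal{RL}_\infty$. Now (10), (17) and $\Pi<\gamma^2I$ give (11).

(b) By Lemma 2, $\mathcal I_\gamma$ has a continuous even selection. Blending it locally with a constant gives such a selection through any prescribed point of the graph. Take a sequence that is uniformly dense among these selections, and let $t_n$ be the maximum of its first $n$ members. Then $t_n$ is a continuous even selection and increases pointwise to $\sup\mathcal I_\gamma$. Lemma 2, applied to $\mathcal I_\gamma\cap(t_n,\infty)$, gives an admissible $\lambda_n>t_n$.

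Let $Q$ be as stated. By Theorem 1, the open sets

$$\{\omega:\|(M_{qw};t_n^{-1/2}M_{zw})\|<1\}$$

increase and cover the circle. By compactness they equal the circle for large $n$, which gives (17). ∎

**Remark 3.** Fitting the weight gives certificates in both directions. For $\kappa\ge1$, (6) shows that $\kappa^2\mathcal I_\gamma\subseteq\mathcal I_{\kappa\gamma}$, so $\varphi_{\kappa\gamma}\le\varphi_\gamma/\kappa$. Suppose a rational weight has modulus between $\varphi_\gamma/\kappa$ and $\varphi_\gamma$. If (15) with that weight is infeasible, then $\gamma_*\ge\gamma$. If it is feasible, then $\gamma_*<\kappa\gamma$.

**Remark 4.** The equivalence (i)⇔(iii), Theorem 2 and Theorem 3 below transfer to continuous time by the bilinear transformation, with $\omega=\infty$ included.

## V. Multi-Objective Optimization of Performance

### A. An exact convex formulation

Let $\mathcal Q\subseteq\mathcal{RH}_\infty$ be a convex set of feedback specifications, such as nominal $\mathcal H_2$ and $\mathcal H_\infty$ bounds. Let $R_i,U_i\in\mathcal{RL}_\infty$ and $\nu_i>0$ describe finitely many nominal specifications on tracking error or control effort.

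**Theorem 3.** A design satisfies

$$\Gamma(Q,F)<\gamma,\qquad Q\in\mathcal Q,\qquad\|R_i+U_iF\|_\infty<\nu_i\ \text{ for all }i$$

if and only if $F=H/\lambda$, where $H\in\mathcal{RL}_\infty$, $\lambda$ is a Laurent polynomial positive on the circle, and

$$Q\in\mathcal Q,\qquad\text{(13) holds},\qquad\|\lambda R_i+U_iH\|<\nu_i\lambda\tag{18}$$

for all $i$ and $\omega$. Conditions (18) are jointly convex in $(Q,\lambda,H)$.

*Proof.* Given such a design, the values of $\lambda$ satisfying (12) form a nonempty interval at each frequency, with open graph. Select $\lambda$ by Lemma 2 and put $H=\lambda F$. Conversely, (18) gives $\Gamma<\gamma$ by Lemma 1, and gives the nominal bounds on division by $\lambda$. Finally, (13) is affine in $(Q,\lambda,H)$, and the last constraints in (18) are norm cones. ∎

Preview is used in the division by $\lambda$, which need not preserve causality. Prescribing $F$, as MOCC does, adds only the linear constraint $H=\lambda F$.

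**Remark 5.** Let $w=\Delta q+w_1$, in analogy with the dependent case of [1]. The smallest value of $\|\xi-\Delta M_{qw}\xi\|$ over contractions is $\|\xi\|-\|M_{qw}\xi\|$. Hence the worst-case gain from $w_1$ to $z$ is below $\gamma_1$ exactly when

$$\|M_{zw}\xi\|+\gamma_1\|M_{qw}\xi\|<\gamma_1\|\xi\|$$

for all $\omega$ and $\xi\ne0$. This two-disc condition [18] is convex in $Q$ and may be included in $\mathcal Q$. For $w_1$ orthogonal to $r$, every plant in the set then satisfies $\|z\|_{\mathcal P}^2\le\gamma^2\|r\|_{\mathcal P}^2+\gamma_1^2\|w_1\|_{\mathcal P}^2$.

### B. Complexity with and without preview

An instance consists of $T,R,U,V\in\mathcal{RH}_\infty$ with rational coefficients and an integer $k\ge2$ written in unary. On the circle, the four matrices are bounded by $k$ and are $k$-Lipschitz in $\omega$. Put $\kappa=1+1/k$. The *relaxed plant* is obtained by dividing $q$ and $z$ by $\kappa$. The task is to distinguish two cases.

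- **Yes:** some design with $\|Q\|_\infty,\|F\|_\infty\le k$ achieves $\Gamma<1$.
- **No:** no design achieves $\Gamma<1$, even for the relaxed plant.

Neither case restricts the controller order.

**Theorem 4.** (a) If $F$ ranges over $\mathcal{RL}_\infty$, the two cases can be distinguished in polynomial time. In the Yes case, the algorithm returns a design with $\Gamma<1$ for the relaxed plant.

(b) If $F$ is restricted to $\mathcal{RH}_\infty$, distinguishing them is NP-hard.

*Proof of (a).* For a triple $X=(Q,\lambda,H)$, let $\mathcal L_\omega(X)$ be the matrix in (13) with $\gamma=1$ and with its diagonal blocks multiplied by $\kappa$. Its positivity is (13) for the relaxed plant. We show that a Yes instance has a solution of polynomial degree with an inverse-polynomial margin.

*Bounding the scaling.* For the Yes design, define

$$S(s)=\begin{bmatrix}M_{qw}&sM_{qr}\\ M_{zw}/s&M_{zr}\end{bmatrix}.$$

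Lemmas 1 and 2 give a continuous even $s(\omega)>0$ with $\|S(s)\|<1$. Each block of $M_w$ and $M_r$ has norm at most $2k^3$. Let $\sigma=4k^4$. Where $s>\sigma$, put $t=\sigma/s$, and let $S^-(s)$ be $S(s)$ with its off-diagonal blocks negated. Then

$$S(\sigma)=\tfrac{1+t}2S(s)+\tfrac{1-t}2S^-(s)+\begin{bmatrix}0&0\\(1-t^2)M_{zw}/\sigma&0\end{bmatrix}.$$

Since $\|S^-\|=\|S\|$, this gives $\|S(\sigma)\|\le1+1/(2k)$. The case $s<1/\sigma$ is symmetric.

Clip $s$ to $[1/\sigma,\sigma]$, and put $\lambda=s^2$ and $X=(Q,\lambda,\lambda F)$. Congruence by $\operatorname{diag}(E_\lambda,I,\lambda I)^{-1/2}$ turns $\mathcal L_\omega(X)$ into $\begin{bmatrix}\kappa I&S\\S^*&\kappa I\end{bmatrix}$. Therefore

$$\mathcal L_\omega(X(\omega))\ge\delta I,\qquad\delta=1/(2k\sigma^2).$$

*Bounding the degree.* The components of $X$ are bounded by $k\sigma^2$. For any constant triple within this bound, $\mathcal L_\omega$ is Lipschitz in $\omega$ with a constant $c_k$ polynomial in $k$. Let $X_N=K_N*X$, where $K_N$ is the Fejér kernel of degree $N$ and unit mass. The first component of $X_N$ is still causal. Since $\mathcal L_\omega$ is affine,

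$$\mathcal L_\omega(X_N(\omega))\ge\Big(\delta-c_k\int_{-\pi}^{\pi}K_N(\tau)|\tau|\,d\tau\Big)I.$$

The integral is $O(N^{-1}\log N)$. For an $N$ polynomial in $k$, the right side is at least $\delta I/2$.

*The algorithm.* Consider triples of degree $N$, with $Q$ causal, $\lambda$ real on the circle, and all coefficients in $[-k\sigma^2,k\sigma^2]$. Let $\psi$ be the minimum over $\omega$ of the least eigenvalue of $\mathcal L_\omega$. In the Yes case, $\max\psi\ge\delta/2$. In the No case, $\max\psi\le0$ by Lemma 1.

On this box, $\mathcal L_\omega(X(\omega))$ has a polynomial Lipschitz constant in $\omega$. A polynomial-size grid of rational points on the circle therefore determines $\psi$ within $\delta/8$. The grid version is concave in the coefficients, and the ellipsoid method maximizes it within $\delta/8$ in polynomial time [19]. This separates the cases. In the Yes case, the computed triple has $\psi\ge\delta/4$, so $(Q,H/\lambda)$ is the required design. ∎

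*Proof of (b).* It is NP-hard to distinguish 3-colorable graphs from graphs that are not 4-colorable [20]. We also use the two-point Pick theorem. For $|a|,|b|<1$, write

$$\rho(a,b)=\frac{|a-b|}{\sqrt{(1-|a|^2)(1-|b|^2)}}.$$

Analytic self-maps of the disk do not increase $\rho$. Conversely, if $\rho(a,b)<\rho(\zeta_1,\zeta_2)$, some rational analytic $h$ with $\|h\|_\infty<1$ has $h(\zeta_1)=a$ and $h(\zeta_2)=b$.

*Construction.* Let the graph have vertices $1,\dots,n$. For $i=\pm1,\dots,\pm n$, put

$$\xi_i=\frac{n+ji}{n-ji},\qquad\zeta_i=\theta\xi_i,\qquad\theta=1-\frac1{32n^2}.$$

The $\xi_i$ lie on the circle at mutual distances at least $1/n$. For an edge $il$, the number $s_{il}=\rho(\zeta_i,\zeta_l)$ lies in $[1,64n^2]$. With $g(t)=t/(1-t^2)$, find by bisection a rational $t_{il}\in(0,1)$ such that

$$s_{il}/1.1\le g(t_{il})<s_{il}.$$

Then $t_{il}>1/2$ and $1-t_{il}^2\ge1/(128n^2)$. Let $\ell_{il}$ be the affine function with values $t_{il}$ at $\zeta_i$ and $-t_{il}$ at $\zeta_l$. Define (3) by $f=w$ and

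$$z_{il}=\ell_{il}w_{il}+(\zeta-\zeta_i)(\zeta-\zeta_l)v_{il},\qquad q_i=r_i+(\zeta-\zeta_i)v_i,$$

with one equation for each edge and each vertex.

Each complex signal here stands for two real channels. A complex filter $m$ is then a real $2\times2$ system, equivalent under a fixed unitary change of basis to $\operatorname{diag}(m(\zeta),\overline{m(\bar\zeta)})$. Take $k=Cn^4$, where $C\ge10^4$ is a sufficiently large absolute integer. The data satisfy the required bounds.

*A 3-coloring gives a Yes instance.* Represent the colors by $c_i=e^{j\vartheta_i}$ with $\vartheta_i\in\{0,\pm2\pi/3\}$, and put $\vartheta_{-i}=-\vartheta_i$. We first construct a unit $d$ with $d(\zeta_i)=c_i$.

Let $\chi_i(\zeta)=(1-\theta^2)/(1-\bar\zeta_i\zeta)$. For $|\xi|=1$, both $|\chi_i(\xi)|$ and $|\chi_i(\theta\xi)|$ are at most

$$\min\{2,\ 4(1-\theta)/|\xi-\xi_i|\}.$$

Thus the matrix $[\chi_i(\zeta_l)]$ has unit diagonal and off-diagonal absolute row sums at most $1/4$. Also $\sum_i|\chi_i|\le5/2$ on the circle, because at most one $\xi_i$ is closer than $1/(2n)$ to any point.

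Hence a unique linear combination $p$ of the $\chi_i$ satisfies $p(\zeta_i)=e^{j\vartheta_i/40}-1$ for all $i$. It is real rational by symmetry, and $\|p\|_\infty\le\frac52\cdot\frac43\cdot\frac1{16}<\frac14$. Take $d=(1+p)^{40}$. Both $d$ and $1/d$ are bounded by an absolute constant.

On an edge, $|c_i+c_l|=1$, so $\rho(t_{il}c_i,-t_{il}c_l)=g(t_{il})<s_{il}$. Let $h_{il}$ interpolate these two values at $\zeta_i,\zeta_l$, with $\|h_{il}\|_\infty<1$. Use

$$v_{il}=\frac{h_{il}/d-\ell_{il}}{(\zeta-\zeta_i)(\zeta-\zeta_l)}\,f_{il},\qquad v_i=\frac{d/c_i-1}{\zeta-\zeta_i}\,r_i.$$

The singularities are removable, so these filters are stable and causal. Their norms are $O(n^4)$. Moreover, $M_{qw}=0$, $M_{zr}=0$, $\|M_{qr}\|=|d|$ and $\|M_{zw}\|\le\max\|h_{il}\|_\infty/|d|$. Hence $\Gamma<1$.

*A design for the relaxed plant gives a 4-coloring.* By Lemmas 1 and 2, $\|S(\sqrt\lambda)\|<\kappa$ for some Laurent polynomial $\lambda>0$. Choose a unit $d$ with $|d|=\kappa/\sqrt\lambda$. Then

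$$\|M_{qr}/d\|_\infty<1,\qquad\|dM_{zw}\|_\infty<\kappa^2.$$

Both functions are analytic in the disk, since $Q$ and $F$ are causal. After the unitary change of basis, $M_{qr}$ has a diagonal entry equal to $1$ at $\zeta_i$. Likewise, $M_{zw}$ has a diagonal entry $m_{il}$ with values $t_{il},-t_{il}$ at $\zeta_i,\zeta_l$. These values do not depend on the design.

Write $d_i=d(\zeta_i)$. The maximum principle gives $|d_i|\ge1$. The Pick inequality for $dm_{il}/\kappa^2$ then gives

$$g(t_{il}/\kappa^2)\,|d_i+d_l|\le s_{il}\le1.1\,g(t_{il}).$$

Since $1-\kappa^{-4}\le4/k$,

$$\frac{g(t_{il})}{g(t_{il}/\kappa^2)}\le\kappa^2\Big(1+\frac{512n^2}{k}\Big)\le1.2.$$

Thus $|d_i+d_l|\le1.32<\sqrt2$, so $\operatorname{Re}d_i\bar d_l<0$ on every edge. Coloring vertex $i$ by the half-open quadrant containing $d_i$ is a proper 4-coloring. A graph that is not 4-colorable therefore gives a No instance. ∎

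## VI. Examples

### A. Multiplicative uncertainty

Let $y=(I+\Delta W_2)Gu$ and $z=W_1(y-r)$. Assume that $G$ is square and strictly proper, that $W_1,W_2$ are stable scalar weights, and that none of the three has a pole or zero on the circle. On $\ker U^*$ we have $\eta=(-\overline W_1\xi;\overline W_2\xi)$, and (6) becomes

$$\lambda|W_2|^2\big(|W_1|^2/\gamma^2-1\big)<|W_1|^2\big(1-|W_2|^2\big).$$

Level $\gamma$ therefore requires $|W_2|<1$ wherever $|W_1|\ge\gamma$. Suppose this holds, and let $S_o$ be the output sensitivity. By Theorem 1, a nominally stabilizing feedback can be completed to level $\gamma$ if and only if, at all frequencies,

$$\left\|\begin{bmatrix}W_2(I-S_o)\\W_3S_o\end{bmatrix}\right\|<1,\qquad W_3=\begin{cases}|W_2|\sqrt{\dfrac{|W_1|^2/\gamma^2-1}{1-|W_2|^2}},&|W_1|\ge\gamma,\\[2mm]0,&|W_1|<\gamma.\end{cases}$$

Mixed-sensitivity design is thus exact for robust tracking with preview, provided that $W_3$ is used as the sensitivity weight. With 10% model error and a 5% tracking tolerance, $W_3\approx2.01$, whereas $|W_1|/\gamma=20$.

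### B. Coprime-factor uncertainty

Let $G$ be any strictly proper plant, with normalized right and left graph symbols $G_r$ and $G_l$. Thus $[\,G_r\ \ G_l^*\,]$ is unitary on the circle. With $p=(u;y)$, consider

$$G_lp=w,\qquad q=p\sin\alpha,\qquad z=p-G_rr.$$

The task is to follow any nominal trajectory $G_rr$ under coprime-factor uncertainty of radius $\sin\alpha$. Let $\sin\beta=\sup_Q\|M_{zw}\|_\infty^{-1}$ be the optimal stability margin of [21], and assume $0<\alpha<\beta\le\pi/2$. Here the whole trade-off has a closed form.

**Proposition 2.** For $0\le\nu\le\sin^2\alpha/\sin^2\beta$, the infimum of $\Gamma$ over designs with nominal error $\|M_{zr}\|_\infty\le\nu$ is

$$\left[\sin^2\alpha+\Big(\frac{(1-\nu)\sin\beta}{\sin(\beta-\alpha)}-\cos\alpha\Big)^2\right]^{1/2}.\tag{19}$$

Without the nominal constraint, $\gamma_*=\sin\alpha/\sin\beta$.

*Proof.* Write $p=G_ra+G_l^*w$. In closed loop, $a=\hat Fr+Jw$, where $\hat F\in\mathcal{RL}_\infty$ is free and $J$ depends only on $Q$. The nominal error is $\|\hat F-I\|_\infty$, and $\|M_{zw}\|^2=1+\|J\|^2$.

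Put $c=\|J\|_\infty\tan\alpha$. Robust stability means $c<1$, and the infimum of $c$ is $c_*=\tan\alpha\cot\beta$. The restriction on $\nu$ reads $1-\nu\ge(1-c_*^2)\cos^2\alpha$. In (14), the constraint is $\|w\|\le\|a\|\tan\alpha$. For unit $r$, it gives

$$\|z\|^2=\|a-r\|^2+\|w\|^2\le\sin^2\alpha+\frac{\|a-r\cos^2\alpha\|^2}{\cos^2\alpha},\tag{20}$$

with equality when the constraint is active.

For the lower bound, work at a frequency where $\|J\|$ is largest. Since $\nu<1$, $\hat F$ is invertible. Choose a unit $r$ with $\hat Fr$ along a leading left singular vector of $J$. A suitable $w$ along the corresponding right singular vector makes the constraint active and gives $a=\hat Fr/(1-c)$. Then

$$\|a-r\cos^2\alpha\|\ge\operatorname{Re}r^*a-\cos^2\alpha\ge\frac{1-\nu}{1-c_*}-\cos^2\alpha\ge0.$$

For the upper bound, take $\hat F=(1-\nu)I$. Then $\|a-(1-\nu)r\|\le c\|a\|$. This places $a$ in the ball with center $(1-\nu)r/(1-c^2)$ and radius $(1-\nu)c/(1-c^2)$. Since $(1-\nu)/(1-c^2)\ge\cos^2\alpha$,

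$$\|a-r\cos^2\alpha\|\le\frac{1-\nu}{1-c}-\cos^2\alpha.$$

Let $c\to c_*$, and substitute $(1-c_*)\cos\alpha=\sin(\beta-\alpha)/\sin\beta$ in (20). This proves (19).

Finally, resolving $\eta_q$ and $\eta_z$ along $G_r$ and $G_l^*$ reduces (6) to

$$(\gamma^{-2}-1)\sin^2\alpha<\lambda^{-1}<\cos^2\alpha.$$

So $\varphi_\gamma=\infty$ for $\gamma\le\sin\alpha$, and $\varphi_\gamma^2=(\gamma^{-2}-1)\sin^2\alpha$ for $\sin\alpha<\gamma\le1$. In the latter range, (15) reads $\|M_{zw}\|_\infty\sin\alpha<\gamma$. Theorem 1 gives the value of $\gamma_*$. ∎

Keeping the optimal nominal tracker, as MOCC does, means $\nu=0$. The best robust gain is then $\sin\alpha/\sin(\beta-\alpha)$. This diverges as the uncertainty approaches the stability margin, while $\gamma_*$ stays below one. For margin $0.4$ and uncertainty radius $0.3$, the two values are $2.81$ and $0.75$. The upper-bound designs here are causal, so this gap does not rely on preview.

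## VII. Conclusion

For one full block of LTI uncertainty, with LTI controllers of unrestricted order and preview, robust tracking is equivalent to one weighted $\mathcal H_\infty$ condition on the feedback. Under the usual rank assumption, tracking and feedback can be designed separately without loss, once the residual is shifted as in (9). Exact nominal recovery can cost an unbounded factor in robust tracking, and the trade-off between the two is described exactly by convex constraints. Without preview, the joint problem is NP-hard. The results do not give exact synthesis for structured uncertainty or for a prescribed finite preview length.
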